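# A Traveling Salesman Threshold for Distributed Optimization under Worst-Case Noise

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine exactly when a network can minimize a sum of private costs at a geometric rate in spite of arbitrary additive noise of bounded average power. The network is undirected, signals have amplitude at most one, and local computation is unrestricted. The costs are strongly convex with Lipschitz gradients and condition number $\kappa>1$. Regard the noise power of each edge as its length, and let $\tau$ be the Held–Karp relaxation of the shortest tour through all nodes. If $\tau<1$, a deterministic algorithm converges geometrically to the exact optimum for all such costs and noise. If $\tau\ge1$, no algorithm does. If $\tau>1$ and the edges of noise power below $1/2$ connect the network, the best error after $k$ steps is $\exp(-\Theta(\log^2k))$, although average consensus can still be reached geometrically.

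**Keywords:** Distributed optimization, additive noise, worst-case robustness, interactive coding, Held–Karp bound.

## I. Introduction

Estimation, learning and resource allocation over a network often come down to minimizing a sum of convex functions, each known to one node. An algorithm for this task should be fast, and it should tolerate corruption of the signals that neighbors exchange. Wang and Elia [1] pursued both goals by feedback. Their algorithm dispenses with the diminishing steps needed for exact convergence in [2], and their simulations show fast convergence without noise and bounded error with it. They also conjectured that optimization can in some cases be about as fast as consensus.

Optimal noiseless rates are now known for black-box methods [3], and the Wang–Elia algorithm is known to be input-to-state stable [4]. Random link noise has been treated with sublinear rates [5], and random erasures in consensus with tree codes [6]. Geometric convergence also survives quantization on error-free links [7], [8]. In robust control, however, a disturbance is any signal of bounded power. We ask when exact geometric convergence is possible against every such disturbance, allowing arbitrary nonlinear and time-varying algorithms.

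For unit-amplitude signals and smooth strongly convex costs, the answer depends on one number: the Held–Karp bound $\tau$ [9] of the network, with noise powers as edge lengths. Geometric convergence is possible if and only if $\tau<1$ (Theorems 3.7 and 4.3). With $m$ nodes and equal noise powers, the critical signal-to-noise ratio is $m$ on a ring or a complete graph, and $2(m-1)$ on a tree. For consensus, any ratio above 2 suffices on every connected graph. Between the two levels, optimization converges but is much slower than consensus (Theorem 4.4).

The closest earlier work is in interactive coding [10]. Under independent noise, Rajagopalan and Schulman [11] simulate any network protocol with a slowdown independent of its length, so no such threshold arises. Hoza and Schulman [12] study adversaries with a budget on each link, and determine up to a constant factor the error rate that polynomial-query black-box simulations can tolerate. Attacking different parts of the network in turn is an idea found there. Per-link jamming budgets for consensus appear in [13]. Our threshold is exact, and our converse applies to all algorithms for a concrete numerical problem.

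Several tools are borrowed. Lemma 3.4 is a variant of the list tree codes of Braverman and Efremenko [14]. Computing a list of transcripts and then selecting from it follows the two-party schemes of [14], [15]. The reweighting rule descends from Horstein [16], and Lemma 4.2 adapts round elimination for pointer chasing [17], [18].

Section II sets up the model and defines $\tau$. Section III constructs the algorithm for $\tau<1$, and Section IV treats $\tau\ge1$. Section V gives examples and the version for binary links. Section VI discusses what remains open.

## II. Problem Formulation

The network is an undirected graph $\mathcal G$ on $V=\{1,\dots,m\}$, with $m\ge2$. Each edge gives two directed *links*. The nodes seek the solution $x^*$ of
$$\text{minimize}\quad f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad x\in\mathbb R^n,\tag{1}$$
where only node $i$ knows $f_i$. Fix $n\ge1$ and $\kappa>1$. The following assumptions are in force throughout.

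**Assumption 2.1:** Each $f_i$ is $(1/\kappa)$-strongly convex and has a 1-Lipschitz gradient.

**Assumption 2.2:** The graph is connected.

At time $k=1,2,\dots$, the sender on each link $e$ chooses $s_e(k)\in[-1,1]$, and the receiver observes $s_e(k)+w_e(k)$. Each link has a noise budget $c_e\ge0$, equal on the two links of an edge.

**Assumption 2.3:** The noise is *admissible*, meaning that for every link $e$,
$$\limsup_{k\to\infty}\frac1k\sum_{t=1}^k w_e(t)^2\le c_e.\tag{2}$$

No statistical model is imposed. White Gaussian noise of variance $c_e$ is admissible almost surely, but admissible noise may also come in bursts or depend on the signals.

An *algorithm* specifies each node's signals, and its estimate $x_i(k)$, as measurable functions of its own cost and its observations so far. Signals at time $k$ use only observations before time $k$. The algorithm may depend on $\mathcal G$, $c$, $n$ and $\kappa$. It *converges geometrically* if
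$$\limsup_{k\to\infty}\|x_i(k)-x^*\|^{1/k}<1$$
for every node, all costs satisfying Assumption 2.1 and all admissible noise.

For a nonempty proper subset $S\subset V$, let $\delta(S)$ be the set of links from $S$ to $V\setminus S$. Define
$$\tau=\min\Big\{\sum_e c_e\pi_e:\ \pi\ge0,\ \sum_{e\in\delta(S)}\pi_e\ge1\text{ for all }S\Big\}.\tag{3}$$
By linear programming duality,
$$\tau=\max\Big\{\sum_S p_S:\ p\ge0,\ \sum_{S:\,e\in\delta(S)}p_S\le c_e\text{ for all }e\Big\}.\tag{4}$$

Adding the two variables of each edge turns (3) into the problem of finding the cheapest edge weighting that puts weight at least 2 on every cut. Its value is the Held–Karp bound for the traveling salesman problem in the shortest-path metric of $c$ [19]. The main proofs use only (3), for the algorithm, and (4), for the converse.

## III. The Low Noise Regime

This section shows that $\tau<1$ suffices. Program (3) will imply that the usable links form a strongly connected graph a positive fraction of the time. The nodes do not know when this happens, and even a usable link only narrows a message down to a short list. The main task is to keep these lists from multiplying over a long conversation.

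We begin with standard block codes. The *noise level* of a link in a block of $b$ steps is $\nu=\|w\|^2/b$, where $w\in\mathbb R^b$ is its noise in that block.

**Lemma 3.1:** Let $0<\gamma<1$, $B\ge1$ and $b\ge4B/\gamma^2$. There is a code of $2^B$ words in $\{\pm1\}^b$ with the following properties.

(a) Nearest-word decoding is correct if $\nu<(1-\gamma)/2$.

(b) If $\gamma=\eta^2/32$ with $0<\eta<1$, there is a decoder that always lists at most $32/\eta^2$ words, and includes the transmitted word if $\nu\le1-\eta$.

*Proof.* By Hoeffding's inequality and a union bound, random words satisfy $|\langle s,s'\rangle|\le\gamma b$ for all distinct pairs with positive probability. Their squared distances are then at least $2(1-\gamma)b$, which gives (a).

For (b), let $y$ be the received vector. If $\|y\|>2\sqrt b$, list nothing. Otherwise list the words with $\langle s,y\rangle\ge\eta b/2$. If $\nu\le1-\eta$, then $\|y\|\le2\sqrt b$, and the transmitted word has correlation at least $(1-\sqrt{1-\eta})b\ge\eta b/2$.

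If $L$ words are listed, Cauchy–Schwarz applied to their sum gives
$$L\eta b/2\le2\sqrt b\,\sqrt{Lb+L^2\gamma b}.$$
Hence $L\le32/\eta^2$. ∎

A node can overcome any burst by transmitting for much longer than the time already elapsed. This works under the condition
$$\text{the edges with }c_e<1/2\text{ form a connected spanning subgraph.}\tag{5}$$
Condition (5) follows from $\tau<1$. Indeed, if all links of $\delta(S)$ had $c_e\ge1/2$, the disjoint sets $\delta(S)$ and $\delta(V\setminus S)$ would each contribute at least $1/2$ to (3).

**Lemma 3.2:** Under (5), there is an integer $A_1\ge2$, depending only on $(\mathcal G,c)$, and a scheme that starts at any time $t\ge1$ and delivers $t$ bits from each node to all nodes by time $A_1t$. For every admissible noise, it is error-free for all sufficiently large $t$.

*Proof.* Use only the links in (5), and choose $\bar c<1/2$ above all their budgets. Choose $\gamma>0$ and an integer $M$ with
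$$\bar cM<(1-\gamma)(M-1)/2,\qquad M-1\ge8m/\gamma^2.$$

Flood the messages in $m-1$ hops. A hop that starts at time $u\ge t$ ends at time $Mu$. In it, each node encodes its table of known messages, which takes at most $2mu$ bits, by Lemma 3.1. For large $t$, the noise energy of a link during the hop is at most $\bar cMu$, so part (a) applies. Take $A_1=M^{m-1}$. ∎

We call this scheme a *slow exchange*. Only $O(\log k)$ slow exchanges fit before time $k$, so we also need a faster one.

Let node 1 be the leader, and let $\mathcal M$ be a finite message set. At the start of a *round*, the leader chooses a query $q\in\mathcal M$, and each node $i$ chooses a reply function $\rho_i:\mathcal M\to\mathcal M$. At its end, each node has a list of possible queries, and the leader has a list of possible replies for each node. The round is *good* if every query list contains $q$ and, for every $i$, the leader's list for node $i$ contains $\rho_i(q)$.

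**Lemma 3.3:** If $\tau<1$, there are $\alpha\in(0,1)$ and an integer $L$, depending only on $(\mathcal G,c)$, with the following property. For every finite $\mathcal M$, rounds can be implemented in a fixed number of steps, with all lists of size at most $L$. For every admissible noise and all sufficiently large $T$, any $T$ consecutive rounds starting by time $\alpha T$ include at least $\alpha T$ good rounds.

*Proof.* Put
$$\eta=\frac{1-\tau}4,\qquad\alpha=\frac\eta2,\qquad W=\Big\lceil\frac{4m}\eta\Big\rceil,\qquad\Lambda=2m\Big\lceil\frac{32}{\eta^2}\Big\rceil,\qquad L=\Lambda^W.$$

A round has $W$ blocks. Each node keeps a table consisting of one set of queries and, for every $i$, one set of replies attributed to $i$. Initially the leader holds $q$ and $\rho_1(q)$, and all other sets are empty.

In block $u$, each node sends its table on all its links by Lemma 3.1(b). The codebook represents exactly the tables whose sets have size at most $\Lambda^{u-1}$. Node $i$ merges all listed tables into its own. It then adds $\rho_i(q')$ to its own reply set for every query $q'$ it holds. The sets now have size at most $\Lambda^u$, whatever the noise. One block length $b$, depending on $\mathcal M$, accommodates all $W$ codebooks.

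Let $\pi$ attain (3). Call a block *open* if its noise levels satisfy $\sum_e\pi_e\nu_e\le1-\eta$. In an open block, every $\delta(S)$ contains a link with $\nu_e\le1-\eta$. Thus an item held by some nodes but not all reaches a new node. A round with at least $2m$ open blocks is therefore good: the first $m-1$ spread the query, and the next $m-1$ spread all true replies.

The $T$ rounds take $\Delta=TWb$ steps and end by time $(1+\eta)\Delta$. For large $T$, (2) bounds the average of $\sum_e\pi_e\nu_e$ over their blocks by
$$(\tau+\eta/2)(1+\eta)\le1-2\eta.$$
The fraction of blocks that are not open is thus at most $(1-2\eta)/(1-\eta)\le1-\eta$. So at least $\eta WT$ blocks are open. Rounds with fewer than $2m$ open blocks account for at most $2mT\le\eta WT/2$ of them. The rest lie in at least $\eta T/2$ good rounds. ∎

It is essential that $L$ does not depend on $\mathcal M$. The leader will ask questions with far more possible answers than the noise can place on a list.

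The questions depend on the leader's whole history, which must be conveyed with a constant number of bits per round. Label each nonempty string of length at most $T$ over a $D$-letter alphabet by $\phi(h)\in\{1,\dots,Q\}$. Given sets of labels $\mathcal L_1,\dots,\mathcal L_T$, call a string $h$ of length $r$ a *hit* if $\phi(h)\in\mathcal L_r$. Call it *plausible* if, for every $0\le u<r$, at least $\theta(r-u)$ of its prefixes of lengths $u+1,\dots,r$ are hits.

**Lemma 3.4:** For all positive integers $D,L$ and $\theta\in(0,1)$ there is $Q$ such that, for every $T$, some labeling has the following properties for all sets $\mathcal L_r$ of size at most $L$.

(a) There are at most $2LT/\theta$ plausible strings in total.

(b) Each string of length $T$ has at most $\theta T$ prefixes that are hits but are not plausible.

*Proof.* Choose the labels independently and uniformly. Suppose (a) fails, and let $s>2LT/\theta$ be the number of distinct nonempty prefixes of plausible strings. Insert the plausible strings one at a time. Each adds a terminal segment of its prefixes, so at least $\theta s$ of the $s$ prefixes are hits. Color each hit by the position of its label in the corresponding set $\mathcal L_r$. Hits with the same length and color have the same label, and there are at most $LT$ such classes.

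A prefix-closed set of $s$ nonempty strings is described by listing the children of each vertex in breadth-first order. There are therefore at most $2^{D(s+1)}\le4^{Ds}$ such sets. Each has at most $(L+1)^s$ partial colorings. For a fixed coloring of at least $\theta s$ vertices, the labels are constant on all classes with probability at most $Q^{-(\theta s-LT)}\le Q^{-\theta s/2}$. If $4^D(L+1)Q^{-\theta/2}\le1/3$, the sum over all $s$ is at most $1/2$. This proves (a).

For (b), take the longest offending prefix, of length $r$. Some interval of lengths $(u,r]$ contains fewer than $\theta(r-u)$ hits. Repeat with the longest offending prefix of length at most $u$. The resulting intervals are disjoint, cover all offending lengths, and contain at most $\theta T$ hits. ∎

We can now simulate noiseless conversations. In an *$N$-bit protocol*, the nodes write $N$ bits on a common board in a prescribed order. Each bit is a function of the writer's input and the preceding bits. The result $z^*\in\{0,1\}^N$ is the *transcript*.

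**Proposition 3.5:** If $\tau<1$, there is an integer $A\ge2$, depending only on $(\mathcal G,c)$, such that any $N$-bit protocol can be simulated between times $N$ and $AN$. For every admissible noise and all sufficiently large $N$, every node learns the transcript, whatever the protocol and inputs.

*Proof.* Take $\alpha$ and $L$ from Lemma 3.3, and define in turn
$$\theta=\frac\alpha{4m},\quad L_1=\Big\lceil\frac{2L}{\theta^2}\Big\rceil,\quad L_2=(LL_1)^m,\quad K=\Big\lceil\frac{24L_2}\alpha\Big\rceil,\quad T=\Big\lceil\frac8\alpha\Big\rceil N.$$
Apply Lemma 3.4 to the alphabet of subsets of $\{0,\dots,K\}$.

Node $i$ *accepts* a binary string if each bit in a position assigned to $i$ is what $i$ would write after the preceding bits. A string is a prefix of $z^*$ exactly when all nodes accept it.

*Cells.* The leader keeps a weight on each $z\in\{0,1\}^N$, initially 1. Weights with total $\Omega$ define a partition as follows. While the unassigned weight is at least $\Omega/K$, choose a longest string $v$ whose unassigned extensions weigh at least $\Omega/K$, breaking ties lexicographically. These extensions form the next cell, and $v$ is its *probe*. This produces at most $K$ cells, numbered from 1. The remaining strings form cell 0.

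The cell of $z$ is the index of the first probe that is a prefix of $z$, or 0 if there is none. If a probe has length less than $N$, its cell weighs less than $2\Omega/K$, since neither one-bit extension qualified. Call these cells, and cell 0, *light*. Every other cell consists of one string, which we say is *singled out*.

*Rounds.* The nodes run $T$ rounds. In round $r$, the leader obtains a set $I_r\subseteq\{0,\dots,K\}$ and doubles all weights in the light cells indexed by $I_r$. With $I_0=\emptyset$, the history $h_r=(I_0,\dots,I_{r-1})$ determines the probes of round $r$. Any other sequence of subsets determines probes by the same rule. Node $i$'s *answer* to such a sequence is the vector in $\{0,1\}^K$ that marks the probes it accepts.

The query in round $r$ is $\phi(h_r)$. To define $\rho_i(q)$, node $i$ finds the strings of length $r$ that are plausible for its earlier query lists followed by $\{q\}$. If there are at most $L_1$, the reply is the set of its answers to them. Otherwise the reply is empty. Queries and replies lie in a finite set independent of $N$, so rounds have constant duration.

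The leader receives at most $LL_1$ answer vectors attributed to each node. For every way of choosing one vector per node, it puts into $I_r$ the first index at which all the chosen vectors equal 1, or 0 if there is none. Thus $|I_r|\le L_2$.

*Progress.* Call round $r$ *successful* if it is good and, for every node's query lists, $h_r$ is plausible and at most $L_1$ strings of length $r$ are plausible. In a good round, $h_r$ is a hit for every node. By Lemma 3.4, each node then disqualifies at most $\theta T+2LT/(\theta L_1)\le2\theta T$ good rounds. Since $N\le\alpha T$, Lemma 3.3 leaves at least $\alpha T/2$ successful rounds for large $N$.

In a successful round the true query is on every query list, so the strings considered in each true reply are among the plausible ones, and they include $h_r$. The leader therefore has every node's answer to $h_r$, and $I_r$ contains the cell of $z^*$. Either $z^*$ is singled out or its weight doubles.

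In every round, the total weight grows by a factor of at most $1+2L_2/K$. It starts at $2^N$, so the weight of $z^*$ doubles at most
$$N+T\log_2(1+2L_2/K)\le N+3L_2T/K\le\alpha T/4$$
times. Hence $z^*$ is singled out in at least $\alpha T/4$ rounds. At most $K$ strings are singled out per round, so at most $4K/\alpha$ strings have this property.

*Selection.* The leader lists those strings. The list has $O(N)$ bits, and the elapsed time is $O(N)$. At a fixed, sufficiently large multiple of $N$, the leader sends the list by a slow exchange. In a second slow exchange, each node announces which entries it accepts. The only string accepted by all is $z^*$. ∎

It remains to supply a protocol for (1). We use differential quantization, as in [7], [8], with Nesterov's method.

**Lemma 3.6:** There is an absolute constant $a_0>0$ such that, for every $N$, some $N$-bit protocol has a transcript that determines a point $\hat x$ with
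$$\|\hat x-x^*\|\le8\kappa N\exp\Big(-\frac{a_0N}{mn\sqrt\kappa\log(2\kappa)}\Big)$$
whenever $\max_i\|\nabla f_i(0)\|\le N$.

*Proof.* Let $\beta=\kappa^{-1/2}$ and $\epsilon_u=N(1-\beta/4)^u$. Starting from $x_0=\zeta_0=0$, put
$$\xi_u=\frac{x_u+\beta\zeta_u}{1+\beta},\qquad x_{u+1}=\xi_u-\frac1m\sum_ig_{i,u},\qquad\zeta_{u+1}=x_u+\frac{x_{u+1}-x_u}\beta.$$
Here node $i$ publishes $g_{i,u}$, the point nearest to $\nabla f_i(\xi_u)$ in an agreed $\epsilon_u$-net of the ball of radius $18\kappa\epsilon_u$ about $g_{i,u-1}$, with $g_{i,-1}=0$. This takes at most $\lceil n\log_2(37\kappa)\rceil$ bits.

Let $\Phi_u=f(x_u)-f(x^*)+\frac{\beta^2}2\|\zeta_u-x^*\|^2$. With exact gradients, a step from any pair $(x_u,\zeta_u)$ satisfies $\Phi_{u+1}\le(1-\beta)\Phi_u$; this is the standard potential inequality for Nesterov's method [20]. The function $\sqrt{f-f(x^*)}$ is $2^{-1/2}$-Lipschitz. Gradient errors of norm at most $\epsilon_u$ therefore give
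$$\sqrt{\Phi_{u+1}}\le(1-\beta/2)\sqrt{\Phi_u}+\epsilon_u.$$

We show by induction that $\sqrt{\Phi_u}\le4\epsilon_u/\beta$ and that every gradient lies in its ball. Both hold at $u=0$, since $\Phi_0\le\kappa N^2$. The last display propagates the first claim. That claim places $x_u$, $\zeta_u$ and $\xi_u$ within $6\kappa\epsilon_u$ of $x^*$. Consequently
$$\|\nabla f_i(\xi_{u+1})-g_{i,u}\|\le13\kappa\epsilon_u\le18\kappa\epsilon_{u+1},$$
which propagates the second. Run as many steps as $N$ bits allow, pad with zeros, and output the last $x_u$. ∎

This gives the first main result.

**Theorem 3.7:** Let Assumptions 2.1–2.3 hold, and let $\tau<1$. There are a constant $a>0$, depending only on $(\mathcal G,c)$, and a deterministic algorithm such that, for all costs and all admissible noise,
$$\|x_i(k)-x^*\|\le\exp\Big(-\frac{ak}{n\sqrt\kappa\log(2\kappa)}\Big)$$
for every node $i$ and all sufficiently large $k$.

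*Proof.* For $N=1,A,A^2,\dots$, simulate the protocol of Lemma 3.6 from scratch between times $N$ and $AN$. Each node outputs the result of its last completed simulation. At time $k$, that simulation has $N\ge k/A^2$. For large $k$ it is correct by Proposition 3.5, and $N\ge\max_i\|\nabla f_i(0)\|$. Lemma 3.6 gives the bound with $a=a_0/(2mA^2)$. ∎

**Remark 3.8:** The rate is uniform. The time from which it holds depends on the costs only through $\max_i\|\nabla f_i(0)\|$. It depends on the noise only through the time after which the averages in (2) stay below $c_e$ plus a fixed margin.

## IV. The High Noise Regime

We turn to $\tau\ge1$. By (4), the noise can now afford to silence some directed cut at every instant. Information may still cross every cut, but the nodes can seldom complete a dialogue. We first construct costs that require one.

Attach a sign $Z_v\in\{\pm1\}$ to every finite string $v$ over $\{\pm1\}$. Node $1+(|v|\bmod m)$ *owns* $Z_v$. The signs define a path $z^*$ by $z^*_{r+1}=Z_{z^*_1\cdots z^*_r}$, starting at the empty string.

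**Lemma 4.1:** There are $\lambda\in(0,1)$ and costs satisfying Assumption 2.1, with $f_i$ depending only on the signs owned by $i$, such that for every $N$ any point at distance less than $\lambda^N$ from $x^*$ determines $z^*_1,\dots,z^*_N$.

*Proof.* It suffices to take $n=1$, since we may add $x_j^2/2$ for each further coordinate. Put $\epsilon=(\kappa-1)/(\kappa+1)$ and $\lambda=\epsilon/(4m)\le1/8$. Define centers by $x_\emptyset=0$ and $x_{vz}=x_v+4z\lambda^{|v|+1}$ for $z=\pm1$. Let
$$\psi(u)=\min\{1,\max\{0,2-|u|\}\},\qquad\psi_v(x)=\epsilon\lambda^{|v|}\,\psi\Big(\frac{x-x_v}{\lambda^{|v|}}\Big).$$
The function $\psi_v$ has a plateau of radius $\lambda^{|v|}$ and a support of twice that radius.

The supports of the two children of $v$ are disjoint. They lie inside the plateau of $v$, because $6\lambda<1$. Hence the regions where the $\psi_v$ have nonzero slope are pairwise disjoint. Every signed sum of these functions converges uniformly and is $\epsilon$-Lipschitz. Define $f_i(0)=0$ and
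$$f_i'(x)=\frac{\kappa+1}{2\kappa}\Big(x-\sum_{v\text{ owned by }i}Z_v\psi_v(x)\Big).$$
All difference quotients of $f_i'$ lie in $[1/\kappa,1]$, as required.

The point $\bar x=\frac\epsilon m\sum_{r\ge0}z^*_{r+1}\lambda^r$ is the limit of the centers along the path. It lies in the plateau of each prefix of $z^*$ and outside all other supports. Thus $\sum_vZ_v\psi_v(\bar x)=m\bar x$, so $\bar x=x^*$. A point within $\lambda^N$ of $x^*$ lies in the support indexed by $z^*_1\cdots z^*_N$, and the supports at depth $N$ are disjoint. ∎

From now on the signs are independent and uniform. While one node is silent, the others cannot tell which part of the tree will matter. The next lemma makes this quantitative.

**Lemma 4.2:** Suppose the nodes write symbols on a common board in a prescribed order, each symbol being a function of the writer's signs and the earlier symbols. Suppose the order splits into $R$ segments, each of which carries at most $b$ bits and has a node that writes nothing. For any integer $\ell\ge1$, a guess of $(z^*_{R\ell m+1},\dots,z^*_{R\ell m+\ell})$ computed from the board is correct with probability at most
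$$2^{-\ell}+R\sqrt{b\,2^{-\ell}}.$$

*Proof.* Put $N=R\ell m+\ell$. Let $v_j$ be the prefix of $z^*$ of length $j\ell m$. Let $U_j$ be the array of signs in the subtree rooted at $v_j$, restricted to strings of length less than $N$ and indexed relative to $v_j$. Let $M_j$ be the content of segment $j$, and let $Y_j$ be the top $\ell m$ levels of $U_{j-1}$. Define
$$H_j=(M_1,Y_1,\dots,M_j,Y_j).$$

Every symbol or sign in $H_j$ is determined by the entries before it and the signs of one prescribed node. Each event $\{H_j=h\}$ is therefore an intersection of $m$ events, one concerning each node's signs. So the nodes' families of signs remain independent conditional on $H_j$.

Call a law of $(H_j,U_j)$ *ideal* if $U_j$ is uniform and independent of $H_j$. We claim that the true law is within $j\sqrt{b2^{-\ell}}$ of an ideal law in total variation. This is clear for $j=0$.

For the induction step, abbreviate $H=H_j$, $U=U_j$, $M=M_{j+1}$ and $Y=Y_{j+1}$. Let node $i$ be silent in segment $j+1$. Below, the subscripts $i$ and $-i$ select the signs owned by $i$ and by the other nodes.

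By conditional independence, the law of $M$ given $(H,U)$ depends only on $(H,U_{-i})$. Extend this kernel arbitrarily to values of $(H,U_{-i})$ of probability zero. The pair $(H_{j+1},U_{j+1})$ is a function of $(H,U,M)$, and kernels do not increase total variation. It therefore suffices to start from an ideal law and show that the result is within $\sqrt{b2^{-\ell}}$ of an ideal law.

Write $U^u$ for the subtree of $U$ at a string $u$ of length $\ell m$. Condition on $H$ and $Y_{-i}$. The path crosses $\ell$ levels owned by $i$, so its endpoint $u(Y)$ is uniform on a set $\mathcal U$ of $2^\ell$ strings. Moreover, $Y_i$ is independent of the collection consisting of $M$ and all the $U^u$, and the $U^u$ are mutually independent. Under this conditioning, mutual information satisfies
$$I\big(M;U^{u(Y)}\mid Y_i\big)=2^{-\ell}\sum_{u\in\mathcal U}I(M;U^u)\le2^{-\ell}I\big(M;(U^u)_{u\in\mathcal U}\big)\le b\,2^{-\ell}.$$

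Also, $U_{j+1}=U^{u(Y)}$ is uniform and independent of $(H,Y)$. The chain rule gives $I(H_{j+1};U_{j+1})\le b2^{-\ell}$, and Pinsker's inequality proves the claim.

Finally, the guess is a function of $H_R$, and its target is the path through $U_R$. Under an ideal law it is correct with probability $2^{-\ell}$. ∎

The second main result follows.

**Theorem 4.3:** Let Assumption 2.2 hold, and let $\tau\ge1$. There is a constant $C$, depending only on $(\mathcal G,c,\kappa)$, with the following property. For every algorithm there are costs satisfying Assumption 2.1 and an admissible noise such that, for every node $i$ and all sufficiently large $k$,
$$\|x_i(k)-x^*\|\ge\begin{cases}\exp(-C\log^2k),&\tau>1,\\ \exp(-C\log^3k),&\tau=1.\end{cases}$$
In particular, no algorithm converges geometrically.

*Proof.* *The noise.* Let $p$ attain (4). Put $t_0=0$. For $r\ge1$, put $t_r=\lfloor\tau^r\rfloor$ if $\tau>1$, and $t_r=\lfloor e^{\sqrt r}\rfloor$ if $\tau=1$. In both cases $t_{r+1}/t_r\to\tau$ and $r/t_r\to0$.

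Divide each interval $(t_r,t_{r+1}]$ into consecutive, possibly empty *phases*, one for each $S$. The phase of $S$ has length within 1 of $(p_S/\tau)(t_{r+1}-t_r)$. During that phase, set $w_e(t)=-s_e(t)$ on the links of $\delta(S)$. On all other links, let the noise round $s_e(t)$ to a nearest multiple of $1/t$.

For $t_r<k\le t_{r+1}$, the constraints in (4) and the bound $|s_e(t)|\le1$ give
$$\sum_{t\le k}w_e(t)^2\le\frac{c_e}\tau\,t_{r+1}+2^m(r+1)+\sum_{t\ge1}t^{-2}.$$
Dividing by $k>t_r$ shows that the noise is admissible, whatever the signals.

*Reduction to a board.* Use the random costs of Lemma 4.1, and fix a node $i$ and a time $k$. Every observation up to time $k$ takes one of at most $2k+1$ values.

During a phase of $S$, the nodes outside $S$ receive only zeros from $S$. They can therefore write, in time order, all rounded signals that they send during the phase, while the nodes of $S$ write nothing. After that, the nodes of $S$ can write all rounded signals that they send to one another, while the others write nothing. Each phase, truncated at time $k$, thus becomes two segments as in Lemma 4.2, with $b=O(k\log k)$.

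Add one last segment, and let $R$ be the total number of segments. Then $R=O(\log k)$ if $\tau>1$, and $R=O(\log^2k)$ if $\tau=1$. Put $\ell=\lceil8\log_2k\rceil$ and $N=R\ell m+\ell$. In the last segment, node $i$ alone decodes a string of length $N$ from $x_i(k)$ as in Lemma 4.1, using a default if decoding fails. It writes the last $\ell$ signs.

*Conclusion.* Lemmas 4.1 and 4.2 give
$$\Pr\big(\|x_i(k)-x^*\|<\lambda^N\big)\le2^{-\ell}+R\sqrt{b2^{-\ell}}=O(k^{-2}).$$
By the Borel–Cantelli lemma, for almost every choice of signs the error is at least $\lambda^N$ at all nodes and all sufficiently large times. Since $N=O(R\log k)$, the theorem follows. ∎

Randomization does not help. Conditioning on the algorithm's random bits and applying Fubini's theorem gives fixed costs for which the same noise rule enforces the bound almost surely.

For $\tau>1$, the lower bound is attained whenever slow exchanges are available.

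**Theorem 4.4:** Let Assumptions 2.1–2.3 and condition (5) hold.

(a) There are $a>0$ and a deterministic algorithm such that, for all costs and all admissible noise, $\|x_i(k)-x^*\|\le\exp(-a\log^2k)$ for every $i$ and all sufficiently large $k$.

(b) If the costs are known to be quadratic, a deterministic algorithm converges geometrically. This includes average consensus, where $f_i(x)=\frac12\|x-b_i\|^2$.

*Proof.* Run slow exchanges consecutively. Exchange $r$ starts at time $A_1^r$ and carries at least $2^r$ bits per node. All but finitely many are error-free.

For (a), exchange $r$ can advance any protocol by $r$ bits. For each of the $2^r-1$ continuations of the current transcript that have length less than $r$, every node publishes the bit it would write next, or 0 if it is not its turn.

The exchanges with $2^j\le r<2^{j+1}$ therefore suffice to run the protocol of Lemma 3.6 from scratch with $N=4^j$. At time $k$, the last completed run has $N\ge(\log_{A_1}k)^2/16$. Lemma 3.6 gives (a).

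For (b), in the exchange starting at time $t$, each node publishes the $n^2+n$ coefficients of its gradient. Each is clipped to $[-t,t]$ and quantized to $\lfloor t/(n^2+n)\rfloor$ bits. For large $t$ the errors are exponentially small in $t$, and $x^*$ is a locally Lipschitz function of the coefficients. The last exchange completed by time $k$ has $t\ge k/A_1^2$. ∎

## V. Examples

**Equal noise powers.** If $c_e=\sigma^2$ on all links, then $\tau=\sigma^2h$, where $h$ depends only on the graph. The $m$ sets $\delta(\{i\})$ are disjoint, so $h\ge m$. Both directions of a spanning tree give a feasible point of (3), so $h\le2(m-1)$. A Hamiltonian cycle gives $h=m$. On a tree, every link is by itself a set $\delta(S)$, so $h=2(m-1)$.

The best guarantees are as follows.

| Noise power | Smooth strongly convex costs | Consensus and quadratic costs |
|---|---|---|
| $\sigma^2<1/h$ | geometric | geometric |
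| $1/h<\sigma^2<1/2$ | $\exp(-\Theta(\log^2k))$ | geometric |

Thus the signal power needed for geometric convergence grows linearly with the number of nodes, however well they are connected. The simulation in [1] uses a ring of four nodes and noise variance $0.04$. Against worst-case noise of that power, and with unit-amplitude signals, geometric convergence is possible on a ring of up to 24 nodes. It is impossible on every graph with 25 nodes or more.

**Tours.** The link counts of a closed walk through all nodes are feasible in (3). Geometric convergence is therefore possible if the noise powers along some such walk add up to less than 1. The shortest such walk has length at most $3\tau/2$ [21]. So geometric convergence is impossible if every such walk has total noise power at least $3/2$.

**Binary links.** The threshold also has a digital form.

**Corollary 5.1:** Suppose instead that each link carries one sign per step, and an adversary may flip an asymptotic fraction at most $c_e/2$ of them. Under Assumptions 2.1 and 2.2, geometric convergence is possible if and only if $\tau<1$. The same condition is necessary and sufficient for simulation of all protocols in the sense of Proposition 3.5.

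*Proof.* Define the noise level $\nu$ of a block as twice its fraction of flips. Codewords are at Hamming distance at least $(1-\gamma)b/2$, and the transmitted word has correlation $(1-\nu)b$ with the received word. Both parts of Lemma 3.1 therefore hold, and the rest of Section III is unchanged.

For the converse, let silenced links deliver independent fair signs, and leave the other links intact. By the strong law for martingales, the number of flips on a link is almost surely half its number of silenced steps, up to $o(k)$. This respects the budgets. Conditional on the fair signs, the reduction in Theorem 4.3 applies. Hence some realization is both admissible and slowly convergent. Finally, a simulation as in Proposition 3.5 would give geometric convergence by the proof of Theorem 3.7. ∎

## VI. Conclusions and Discussion

For smooth strongly convex costs and amplitude-limited signals on an undirected network, geometric convergence and robustness to all noise of given average power can be had together exactly when the Held–Karp bound of the noise is below one. Consensus can tolerate much more noise because it needs only a bounded number of long messages. Optimization needs a continuing dialogue across every cut.

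The result concerns what is possible in principle. The constants in Section III are very large, and the algorithm uses exponential local computation. An efficient scheme that reaches the threshold, and the best rate as $\tau$ approaches 1, remain open.

The converse uses the amplitude limit and the full class of costs in Assumption 2.1. It does not cover transmitters that can store unlimited energy, or costs with bounded higher derivatives. Theorem 4.4(b) shows that the threshold does change for quadratic costs, and it would be interesting to know how it varies with smoothness.

## References

[1] J. Wang and N. Elia, "Control approach to distributed optimization," in *Proc. 48th Allerton Conf.*, 2010.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Automat. Contr.*, vol. 54, 2009.

[3] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

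[4] M. Bin, I. Notarnicola, and T. Parisini, "Stability, linear convergence, and robustness of the Wang-Elia algorithm for distributed consensus optimization," arXiv:2204.10030.

[5] R. Saha, S. Rini, M. Rao, and A. Goldsmith, "Decentralized optimization over noisy, rate-constrained networks: Achieving consensus by communicating differences," arXiv:2010.11292.

[6] R. T. Sukhavasi and B. Hassibi, "Tree codes improve convergence rate of consensus over erasure channels," arXiv:1204.0301.

[7] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, 1987.

[8] N. Michelusi, G. Scutari, and C.-S. Lee, "Finite-bit quantization for distributed algorithms with linear convergence," arXiv:2107.11304.

[9] M. Held and R. M. Karp, "The traveling-salesman problem and minimum spanning trees," *Oper. Res.*, vol. 18, 1970.

[10] L. J. Schulman, "Coding for interactive communication," *IEEE Trans. Inform. Theory*, vol. 42, 1996.

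[11] S. Rajagopalan and L. J. Schulman, "A coding theorem for distributed computation," in *Proc. STOC*, 1994.

[12] W. M. Hoza and L. J. Schulman, "The adversarial noise threshold for distributed protocols," in *Proc. SODA*, 2016.

[13] D. Senejohnny, P. Tesi, and C. De Persis, "A jamming-resilient algorithm for self-triggered network coordination," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[14] M. Braverman and K. Efremenko, "List and unique coding for interactive communication in the presence of adversarial noise," in *Proc. FOCS*, 2014.

[15] M. Ghaffari and B. Haeupler, "Optimal error rates for interactive coding II: Efficiency and list decoding," in *Proc. FOCS*, 2014.

[16] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inform. Theory*, vol. 9, 1963.

[17] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, 1993.

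[18] P. Sen and S. Venkatesh, "Lower bounds for predecessor searching in the cell probe model," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[19] M. X. Goemans and D. J. Bertsimas, "Survivable networks, linear programming relaxations and the parsimonious property," *Math. Program.*, vol. 60, 1993.

[20] A. d'Aspremont, D. Scieur, and A. Taylor, "Acceleration methods," *Found. Trends Optim.*, vol. 5, 2021.

[21] L. A. Wolsey, "Heuristic analysis, linear programming and branch and bound," *Math. Program. Study*, vol. 13, 1980.
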